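# Exact Convergence Rates of Active Set Newton Methods without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much zigzagging can slow an active set Newton method for linearly constrained optimization. The method uses second order multiplier estimates, cuts its steps at the nearest constraint, and drops at most one constraint per iteration. Its limit is assumed to satisfy linear independence and the strong second order sufficient condition, with $p$ active constraints having zero multipliers.

Under the condition of Byrd and Shultz, which forbids a drop directly after an addition, the worst R-order is exactly $2^{2/3}$ for $p=1$ and exactly $\sqrt2$ for $p\ge2$. Under Fletcher's dropping rule it is exactly $\sqrt2$ for $p=1$. For $p\ge2$ his rule can make Newton's method converge only linearly, and the worst factor is exactly $1/\sqrt2$. All four values are attained by explicit polynomials from suitable starting points. On open sets of starting points, polynomials attain orders tending to $\sqrt2$ as $p\to\infty$ under the first condition, and every linear factor in $(0,1/\sqrt2)$ under Fletcher's rule.

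## 1. Introduction

The local analysis of an active set method usually has two stages. One shows that the working set is eventually constant, and then quotes the rate of the underlying unconstrained method. The first stage normally requires strict complementarity; see Burke and Moré [1]. This paper is concerned with the rate that remains when strict complementarity fails and the working set never settles.

Some restriction on dropping constraints is needed in any case. Wolfe [13] showed that zigzagging can lead to a false limit, and Zoutendijk [16] that it can slow convergence near a minimizer. Byrd and Shultz [2] found a mild restriction that ensures global convergence: a step that adds a constraint must not be followed by a drop. A similar restriction appears in the Newton method of Forsgren and Murray [6]. Fletcher [5] instead compares the predicted decrease on the current subspace with the decrease achieved since the last drop.

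Byrd and Shultz prove that their working set settles under strict complementarity and second order sufficiency. They point out that the usual rate guarantees are unavailable if it keeps changing.

Fast convergence without strict complementarity has since been obtained for methods that use projections or estimates of the active set. Examples are those of Lin and Moré [11], Facchinei, Lucidi and Palagi [4], and Hager and Tarzanagh [8]. On the negative side, Heinkenschloss, Ulbrich and Ulbrich [10] give a degenerate problem that causes difficulty for an affine scaling Newton method. These results do not cover the classical iteration, which stops at the first constraint it meets. We know of no earlier determination of its worst rate under either of the two dropping rules.

Our objective is to find these rates exactly. We assume linear independence and the strong second order sufficient condition at the limit, and let $p$ be the number of active constraints with zero multiplier. For the Newton method of Section 2 the worst cases are as follows.

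| | $p=1$ | $p\ge2$ |
|---|---|---|
| Byrd–Shultz condition | R-order $2^{2/3}$ | R-order $\sqrt2$ |
| Fletcher's rule | R-order $\sqrt2$ | linear, factor $1/\sqrt2$ |

Thus the Byrd–Shultz condition preserves superlinear convergence however many multipliers vanish, while Fletcher's rule does not. The guarantees follow from counting arguments. Most of the work lies in showing that they cannot be improved, even for polynomials with positive definite Hessian at the solution and simple bounds as constraints.

Section 2 treats the Byrd–Shultz condition. Section 3 treats Fletcher's rule and several other tests.

## 2. The Order of Convergence under the Full Step Condition

We consider the problem
$$\min\{f(x): A^Tx\le b\}.$$
Let $W$ be a working set of independent constraints active at $x$, and let $H$ be a symmetric matrix. Define the direction $d$, the multiplier estimate $\lambda$ and the predicted decrease $\Delta$ by
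$$Hd+\nabla f(x)+A_W\lambda=0,\qquad A_W^Td=0,\qquad \Delta(x,W)=-\tfrac12\nabla f(x)^Td. \tag{2.1}$$
Multipliers outside $W$ are zero. We call $x+d$ the *target*.

Let $\bar d$ be the direction for $W\setminus\{i\}$, and let $Z$ be a null space basis for that set, with $Z^THZ$ positive definite. Subtracting the two systems gives $\bar d-d=\lambda_iZ(Z^THZ)^{-1}Z^Ta_i$. With $\nu_i=a_i^TZ(Z^THZ)^{-1}Z^Ta_i>0$ we obtain the standard relations (see Gill and Murray [7])
$$a_i^T\bar d=\nu_i\lambda_i,\qquad \Delta(x,W\setminus\{i\})-\Delta(x,W)=\tfrac12\nu_i\lambda_i^2. \tag{2.2}$$
In particular, $\lambda_i<0$ exactly when $\bar d$ is strictly feasible for constraint $i$.

**Algorithm 1.**

0) Choose a feasible $x_1$ and an independent set $W_1$ of constraints active there. Set $k=1$.

1) Solve (2.1) with $x_k$, $W_k$ and $H_k$.

2) If the dropping rule calls for it, remove one constraint with negative multiplier and solve (2.1) again. Let $d_k$ be the resulting direction.

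3) Let $\bar\alpha_k$ be the largest feasible step along $d_k$. Backtrack from $\min\{1,\bar\alpha_k\}$ to the first $\alpha_k$ with $f(x_k+\alpha_kd_k)\le f(x_k)+\gamma\alpha_k\nabla f(x_k)^Td_k$. Set $x_{k+1}=x_k+\alpha_kd_k$.

4) If $\alpha_k=\bar\alpha_k$, add one of the constraints that determine $\bar\alpha_k$. Call the resulting set $W_{k+1}$, increase $k$, and go to 1).

**Assumptions.**

1. The iterates converge to a Kuhn–Tucker point $x_*$ without reaching it. The set $I_*$ of constraints active at $x_*$ is linearly independent. We write $I_+$ for those with positive multiplier, and $p=|I_*\setminus I_+|$.
2. The Hessian of $f$ is Lipschitz near $x_*$, and $\nabla^2f(x_*)$ is positive definite on the null space of $A_{I_+}^T$.
3. The $H_k$ are bounded, and uniformly positive definite on the null spaces used. Moreover $H_k=\nabla^2f(x_k)$ whenever $x_k$ is near $x_*$ and $W_k\supseteq I_+$.
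4. We have $0<\gamma<\frac12$, and the ratios of successive trial steps lie in a fixed compact subset of $(0,1)$.

**Definition.** A step is *blocked* if it adds a constraint, and *full* if it is not blocked and $\alpha_k=1$. With $e_k=\|x_k-x_*\|$, the *R-order* of a run is $\liminf_k(\log(1/e_k))^{1/k}$, and its *linear factor* is $\limsup_k e_k^{1/k}$.

**Full Step Condition.**

> No constraint is dropped in the iteration following a blocked step.

This is the restrictive half of the condition in [2]. The other half forces drops near stationary points with a negative multiplier, and we do not need it because convergence is assumed. The *least constrained rule* drops a constraint whenever there is a negative multiplier and the full step condition permits it. This rule satisfies both halves.

We begin with two lemmas. The first is the usual Newton estimate, and the second adapts the identification argument of [2].

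**Lemma 1.** If $k$ is large and $W_k\supseteq I_+$, then no member of $I_+$ is dropped and the step is either full or blocked. Also $e_{k+1}\le e_k$, and $e_{k+1}\le Ce_k^2$ for a full step, with $C$ independent of $k$. Finally,
$$\Delta(x_k,W_k)=(1+O(e_k))\,(f(x_k)-f(x_*))\asymp e_k^2 .$$

*Proof.* For large $k$ we have $W_k\subseteq I_*$. Let $I_+\subseteq W\subseteq I_*$, and write $y=x+d$ and $e=\|x-x_*\|$. Then $A_W^T(y-x_*)=0$ and
$$H(y-x_*)+A_W(\lambda-\lambda_*)=H(x-x_*)-\nabla f(x)+\nabla f(x_*)=O(e^2).$$
This linear system has a uniformly bounded inverse, so
$$\|y-x_*\|+\|\lambda-\lambda_*\|\le Ce^2. \tag{2.3}$$
Hence the multipliers of $I_+$ are positive, and $d=x_*-x+O(e^2)$. The estimate for $\Delta$ follows from $\Delta=\frac12d^THd$ and $\nabla f(x_*)^T(x-x_*)=0$.

For $0\le\alpha\le1$,
$$f(x+\alpha d)=f(x)-(2\alpha-\alpha^2)\Delta+O(\alpha^3e^3).$$
Since $\gamma<\frac12$, the first trial step is accepted. The remaining claims follow from $e_{k+1}\le(1-\alpha_k)e_k+C\alpha_ke_k^2$. ∎

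**Lemma 2.** Suppose that, for large $k$, nothing is dropped when the previous step was blocked and $W_k\not\supseteq I_+$. Then $W_k\supseteq I_+$ for all large $k$.

*Proof.* Otherwise, by Lemma 1, $W_k\not\supseteq I_+$ for all large $k$. Linear independence then keeps the reduced gradients away from zero. Thus $\|d_k\|$ and $-\nabla f(x_k)^Td_k$ lie between positive constants, and the decrease test holds for all steps below some fixed $\alpha_0>0$.

Since $x_k$ converges, $\alpha_k\to0$. So every late step is blocked. Nothing is then dropped, and the working set grows without bound, which is impossible. ∎

**Theorem 1.** Under Assumptions 1–4 and the full step condition, the R-order is at least $\sqrt2$. If $p=1$, it is at least $2^{2/3}$.

*Proof.* Discard finitely many iterations so that Lemmas 1 and 2 apply and $Ce_k\le\frac12$. After $F$ further full steps we have $Ce_k\le2^{-2^F}$.

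Suppose that $N$ consecutive iterations contain $F$ full steps, $B=N-F$ blocked steps and $D$ drops. The working set stays between $I_+$ and $I_*$, so
$$B\le D+p. \tag{2.4}$$
The full step condition gives $D\le F+1$. Hence $F\ge(N-p-1)/2$, which proves the first claim.

If $p=1$, only one constraint can block. After it does, the next step holds it and is full. The step in which it is later dropped is also full, by (2.2). So at least two full steps separate any two blocked ones. ∎

To attain these bounds we need runs in which the blocked steps make almost no progress. The following lemma selects their starting points. It is a simple case of the method of covering relations; see Zgliczyński and Gidea [15]. Wu, Wang and Hu [14] use an invariant curve for a similar purpose in a counterexample for stabilized SQP.

**Lemma 3.** Let $J=J_1\times J_2$ be a compact rectangle. For $k\ge1$ let
$$\Phi_k:(0,\tau]\times J\to(0,\tau]\times R^2,\qquad (t,\xi)\mapsto(t',\xi'),$$
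be continuous. Call coordinate $i$ *stretched* if, for every $k$, the value $\xi_i'$ lies below $J_i$ whenever $\xi_i$ is at one end of $J_i$, and above $J_i$ whenever $\xi_i$ is at the other. Suppose that $\xi'\in J$ whenever all stretched coordinates of $\xi'$ lie in their intervals. Then for every $t_1\in(0,\tau]$ there is an infinite orbit $(t_{k+1},\xi^{k+1})=\Phi_k(t_k,\xi^k)$ with all $\xi^k\in J$.

*Proof.* Project each unstretched component of $\Phi_k$ onto its interval. By hypothesis, an orbit of the modified maps that stays in $J$ is an orbit of the original maps. By compactness there are compact intervals $K_k\subset(0,\tau]$, with $t_1\in K_1$, such that $\Phi_k(K_k\times J)\subset K_{k+1}\times R^2$.

Fix $N$, the unstretched coordinates of $\xi^1$, and the stretched coordinates of $\xi^N$. The other coordinates of $(t_k,\xi^k)\in K_k\times J$, apart from $t_1$, are unknowns in the equations
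$$(t_{k+1},\xi^{k+1})-\Phi_k(t_k,\xi^k)=0,\qquad k<N.$$
Pair the equation for a stretched coordinate with that coordinate at time $k$. Pair every other equation with its coordinate at time $k+1$.

Each residual is nonpositive when its paired unknown is at one end of its interval, and nonnegative when it is at the other. Miranda's theorem [12] states that a continuous map on a box with this property has a zero. Thus orbits of every finite length exist, and a diagonal subsequence gives an infinite one. ∎

All our examples have two free variables $z=(t,s)$, bounded variables $w\ge0$, and the form
$$f=f_0(z)+\tfrac12w^TGw+\sum_iw_iq_i(z).$$
Here $G$ is positive definite, $f_0=\frac12\|z\|^2+O(\|z\|^3)$ and $q_i=O(\|z\|^2)$. The origin is a strict local minimizer at which every bound has zero multiplier. We use the exact Hessian and start near the origin with $W_1$ empty, so by the proof of Lemma 1 no backtracking occurs.

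For a target $(\hat z,\hat w)$, write $Lq=q(z)+\nabla q(z)^T(\hat z-z)$. Then (2.1) becomes
$$\begin{aligned}
&\nabla f_0+\nabla^2f_0\,(\hat z-z)+\sum_i\big[\hat w_i\nabla q_i+w_i\nabla^2q_i\,(\hat z-z)\big]=0,\\
&(G\hat w)_i+Lq_i=\lambda_i ,
\end{aligned}\tag{2.5}$$
where $\hat w_i=0$ for a held bound and $\lambda_i=0$ for a free one.

Capital letters denote target components, so that $\hat z=(T,S)$. We put $\theta=s/t^2$. Order symbols refer to $t\downarrow0$ and are uniform when the scaled variables are bounded. At the points considered, $\|x\|\asymp t$, so every target component is $O(t^2)$ by (2.3).

We will often have $T=O(t^3)$ and $S=t^2+O(t^3)$. A step with $\alpha=1-r$, where $r$ is bounded away from zero, then leads to
$$t_+=rt+O(t^3),\qquad \theta_+=h(\theta,r)+O(t),\qquad h(\theta,r)=\frac\theta r+\frac{1-r}{r^2}. \tag{2.6}$$

**Theorem 2.** Let $\phi(t,s)=\frac12(t^2+s^2)+ts(t+s)$. Under the least constrained rule, each of the following problems has runs that start arbitrarily near the origin and converge to it with the stated R-order.

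(a) Exactly $\sqrt2$, for $f=\phi(t,s)+\frac12(u^2+uv+v^2)-us^2-vt^2$ with $u,v\ge0$.

(b) Exactly $2^{2/3}$, for $f=\phi(t,s)+\frac12v^2-vt^2$ with $v\ge0$.

*Proof.* Problem (b) is problem (a) with $u$ permanently held at zero. The equations (2.5) are
$$\begin{aligned}
(1+2s)T+2(t+s)S&=2ts+s^2+2tV+2v(T-t),\\
2(t+s)T+(1+2t)S&=t^2+2ts+2sU+2u(S-s),\\
U+\tfrac12V-\lambda_u&=2sS-s^2,\\
V+\tfrac12U-\lambda_v&=2tT-t^2 .
\end{aligned}$$
For $s,u,v=O(t^2)$ they give $T=O(t^3)$, $S=t^2+O(t^3)$ and
$$U+\tfrac12V-\lambda_u=\theta(2-\theta)t^4+O(t^5),\qquad V+\tfrac12U-\lambda_v=-t^2+O(t^4). \tag{2.7}$$
If $v=V=0$, they also give $T=2(\theta-1)t^3+O(t^4)$. We build the runs from two moves.

*The blocked move.* Let $u=0$, and let $v=\beta t^2$ be free, with $\beta\in[\frac34,\frac54]$. By (2.7), $V=-\kappa t^2+O(t^4)$, where $\kappa=1$ if $u$ is held and $\kappa=\frac43$ if $u$ is free. In the latter case $U=\frac23t^2+O(t^4)>0$. So $v$ blocks the step, with $1-\alpha=\kappa/(\kappa+\beta)+O(t)$. By (2.6),
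$$t_+\asymp t,\qquad \theta_+=\eta+O(t),\qquad\text{where }\ \eta=h\Big(\theta,\frac{\kappa}{\kappa+\beta}\Big).$$
Since $\eta$ is an increasing affine function of $\theta$, we may use $(t,\beta,\eta)$ as coordinates for the starting point.

*The full move.* Hold $v=0$, let $u=O(t^2)$, and go to the target. Then relabel by the symmetry $(t,s,u,v)\mapsto(s,t,v,u)$ of problem (a). The new point has $u'=0$ and
$$t'=S\asymp t^2,\qquad \theta'=\frac T{S^2}=\frac{2(\theta-1)+O(t)}t. \tag{2.8}$$
If $u$ was free, then $v'=\beta't'^2$ with
$$\beta'=U/S^2=\theta(2-\theta)+O(t). \tag{2.9}$$

For (a), let $\Phi$ be the blocked move followed by the full move, both with $u$ free. Take $(\beta,\eta)\in J=[\frac34,\frac54]^2$. By (2.9), $\beta'=\eta(2-\eta)+O(t)$, which lies in $[\frac34,\frac54]$ for small $t$. By (2.8), as $t\to0$ the value $\eta'$ tends uniformly to $-\infty$ when $\eta=\frac34$ and to $+\infty$ when $\eta=\frac54$. So $\eta$ is stretched, and Lemma 3 gives an orbit in $J$.

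This orbit is a run of the algorithm. Each cycle after the first begins after a full step, with $u$ held. By (2.7), $\lambda_u=-\frac12t^2+O(t^4)<0$, so $u$ is dropped and the blocked move follows. The next iteration may not drop, and its step is full because $U>0$. Two iterations therefore replace $t$ by a quantity $\asymp t^2$, and the R-order is $\sqrt2$.

For (b), alternate two maps on the same rectangle. The first is the blocked move followed by the full move, both with $u$ held. We record it as $(t,\beta,\eta)\mapsto(t',1,\theta')$, the middle coordinate being a dummy. After relabeling, $v$ is the permanently held variable and $u$ is in the working set.

The second map is the full move with $u$ free, recorded as $(t,\beta,\theta)\mapsto(t',\beta',\eta')$. It restores the original labels. By (2.8) and (2.9), Lemma 3 applies again, with the last coordinate stretched.

The second map begins after a full step, with $\theta\in[\frac34,\frac54]$. There $\lambda_u=-\theta(2-\theta)t^4+O(t^5)<0$, so the algorithm does drop $u$, and the ensuing step is full. Three iterations replace $t$ by a quantity $\asymp t^4$, and the R-order is $4^{1/3}$. ∎

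Note that these runs contain no null steps and no ties. Degree three is the least possible, since for a quadratic the first full step with $W_k\supseteq I_+$ reaches $x_*$.

Two modifications apply to all our examples. One can increase $p$ by adding terms $\frac12w_i^2$ with $w_i\ge0$ in the initial working set. One can also make $f$ uniformly convex on the whole space, without changing it near the origin, by multiplying its terms of degree three and higher by a smooth cutoff of small support.

The starting points in Theorem 2 are specially chosen. We next show that discarding a null set of starting points cannot improve the bound $\sqrt2$ uniformly in $p$.

**Theorem 3.** For each $p\ge2$ there is a polynomial in $p+2$ variables, with $p$ bounds, for which the least constrained rule has R-order exactly $2^{(p+1)/(2p)}$ from a nonempty open set of starting points. These runs satisfy Assumptions 1–4.

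*Proof.* We use the familiar fact that, for some real $c$, the point $0$ has exact period $p+1$ under $\theta\mapsto\theta^2+c$. To see this, let $Q_j(c)$ be the $j$th iterate of $0$, and let $c_j$ be its least root in $(-2,0)$, starting from $c_2=-1$. Since $Q_{j+1}(-2)=2$ and $Q_{j+1}(c_j)=c_j<0$, the root $c_{j+1}$ exists and is less than $c_j$. So $c=c_{p+1}$ will do.

The cycle contains the critical point and is therefore attracting. Choose $\kappa$ between its two largest points, and set
$$\begin{aligned}
f={}&\tfrac12(t^2+s^2)+\tfrac13(t^3+s^3+ct^4s)+\tfrac12v^2+v\big(\tfrac14t^4s-\tfrac\kappa5t^6\big)\\
&+\sum_{j=1}^{p-1}\Big[\tfrac12(u_j+v)^2+\tfrac j{13}u_jt^{14}\Big],\qquad v,u_j\ge0 .
\end{aligned}$$
For bounded $\theta$ and $v,u_j=O(t^3)$, equations (2.5) give
$$T=t^2+O(t^3),\qquad S=(\theta^2+c)t^4+O(t^5),$$
$$U_j+V-\lambda_j=jt^{14}(1+O(t)),\qquad V+\sum_j(U_j+V)-\lambda_v=(\theta-\kappa)t^6+O(t^7).$$
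If $v$ is free and $i$ of the $u_j$ are held, then $V=(\theta-\kappa)t^6/(1+i)+O(t^7)$.

Call a step *advancing* if $1-\alpha=O(t^3)$. Such a step gives $t'=t^2(1+O(t))$ and $\theta'=\theta^2+c+O(t)$.

Suppose that a full step has just been taken, that $\theta$ is near the largest point of the cycle, that only $v$ is held, and that $|u_j/t^7-j|<\frac14$ for all $j$. The run continues as follows.

1. Since $\theta>\kappa$, we have $\lambda_v<0$, and $v$ is dropped. Now $V\asymp t^6$ is positive, and every free $u_j$ has target $-V+O(t^{14})$. The $u_j$ decrease at asymptotically equal rates and reach zero one at a time. This takes $p-1$ blocked steps with $\alpha\asymp t$, which change $\log t$ and $\theta$ by only $O(t)$.
2. The next step is full. After it, $v\asymp t^3$ and $\theta<\kappa$.
3. Now $V<0$, so every $\lambda_j<0$ and one $u_j$ is dropped. The step is blocked by $v$, with $1-\alpha\asymp t^3$, so it is advancing.
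4. The next step holds $v$. The free $u_j$ has a positive target, so the step is full.
5. In each of the next $p-2$ iterations we still have $\theta<\kappa$. Hence $\lambda_v>0$, while $\lambda_j<0$ for each held $u_j$. One more $u_j$ is dropped, and the step is full.

Throughout, $v,u_j=O(t^3)$. These $2p$ iterations contain $p+1$ advancing steps, and they end with every $u_j$ free and equal to $(j+o(1))t^7$. Because the cycle is attracting, $\theta$ returns to a fixed small neighborhood of its largest point when $t$ is small. The pattern therefore repeats forever, which gives the stated order.

A start with an empty working set and $0<v<t^6$ follows the same pattern, omitting the first drop. Such starting points form an open set. ∎

## 3. Comparison with Other Constraint Dropping Rules

Byrd and Shultz discuss several tests that can be combined with their condition. One permits a drop only when the reduced gradient is below a fixed tolerance. This test holds at every iterate of our examples once they start near enough to the origin. So Theorems 2 and 3 apply unchanged, however small the tolerance.

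Another permits constraint $i$ to be dropped only if, for a fixed $\Gamma>0$,
$$\Delta(x_k,W_k\setminus\{i\})-\Delta(x_k,W_k)\ge\Gamma\,\Delta(x_k,W_k). \tag{3.1}$$
Together with the full step condition, this test removes the loss of order. For $i\in I_*\setminus I_+$ the left side is $O(e_k^4)$ by (2.2) and (2.3), while the right side is $\asymp e_k^2$. Dropping therefore ceases, the working set settles, and convergence is Q-quadratic. The use of such relative tests at degenerate solutions is well established; see Dostál [3] and Hager and Zhang [9].

We now turn to the rule of Fletcher [5], in the form studied in [2].

**Fletcher's Rule.**

> Let $l(k)$ be the last iteration before $k$ at which a constraint was dropped, with $l(k)=1$ if there is none. When a negative multiplier is present, drop exactly if
> $$\Delta(x_k,W_k)<f(x_{l(k)})-f(x_k). \tag{3.2}$$

Fletcher also gives a variant in which the decrease is measured from the last change of working set. That test fails after a blocked step, and by Lemma 1 it holds after every late full step. The variant thus agrees near $x_*$ with the least constrained rule, and Section 2 gives its exact rates. The rule (3.2) behaves differently.

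**Theorem 4.** Under Assumptions 1–4 and Fletcher's rule, the linear factor is at most $1/\sqrt2$. If $p=1$, the R-order is at least $\sqrt2$.

*Proof.* If there are infinitely many drops, the right side of (3.2) tends to zero. The left side is bounded away from zero at late iterations with $W_k\not\supseteq I_+$. So Lemma 2 applies, as it also does if there are only finitely many drops.

If $p=1$, the step after a blocked step is full, by (2.2), whether or not the constraint is dropped. This gives R-order at least $\sqrt2$.

In general, put $\delta_k=f(x_k)-f(x_*)$ and fix $\chi\in(\frac12,1)$. At a late drop, Lemma 1 and (3.2) give $(2+o(1))\delta_k<\delta_{l(k)}$, so $\delta_k\le\chi\delta_{l(k)}$. At a late full step, $\delta_{k+1}\le\chi^2\delta_k$.

A stretch between consecutive drops that contains $j$ full steps therefore multiplies $\delta$ by at most $\chi^{\max(1,2j)}\le\chi^{1+j}$. By (2.4), any $N$ consecutive late iterations multiply it by at most $\chi^{F+D-1}\le\chi^{N-p-1}$. Since $\delta_k\asymp e_k^2$, the linear factor is at most $\sqrt\chi$. Now let $\chi\downarrow\frac12$. ∎

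**Theorem 5.** Under Fletcher's rule, each of the following problems has runs that start arbitrarily near the origin and converge to it at the stated rate.

(a) R-order exactly $\sqrt2$, for
$$f=\phi(t,s)+\tfrac12u^2+u\big(ts-\tfrac16(t^4+s^4)\big),\qquad u\ge0 .$$

(b) Linearly, with $e_{k+1}/e_k\to1/\sqrt2$, for
$$f=\tfrac12(t^2+s^2+u^2+v^2)+t^2s+(u-v)q(t,s)-\tfrac14(u+v)t^5,\qquad u,v\ge0,$$
where $q=ts+\frac12(1+\sqrt2)t^3+t^4$.

*Proof.* (a) For bounded $\theta$ and free $u=O(t^3)$, equations (2.5) give
$$T=O(t^3),\qquad S=t^2+O(t^3),\qquad U=(\theta-1)t^3+O(t^4).$$
Start with $u=\beta t^3$ and $(\beta,\theta)\in J=[\frac12,\frac34]\times[-\varepsilon,\varepsilon]$. The step is blocked, with $r=1-\alpha=(1-\theta)/(1-\theta+\beta)+O(t)$.

For $\theta=0$ this gives $r\le\frac23+O(t)$ and, by (2.6), $\theta_+=\beta(1+\beta)+O(t)$. So for small $\varepsilon$ and $t$ we have $r\le0.69$ on $J$, with $\theta_+<0.8$ when $\beta=\frac12$ and $\theta_+>1.2$ when $\beta=\frac34$.

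Define $\Phi$ by taking this step, then going to the target with $u$ free, and then exchanging $t$ and $s$. In terms of the second target,
$$t'=S\asymp t^2,\qquad \theta'=\frac T{S^2},\qquad \beta'=\frac U{S^3}=\frac{\theta_+-1+O(t)}{t_+^3}.$$
Thus $\beta$ is stretched.

To apply Lemma 3 we must show that $|\theta'|\le\varepsilon$ when $\beta'$ lies in its interval. Work at the intermediate point and omit the subscript $+$. There $u=0$ and $U=O(t^6)$. With $E=s-S$, equations (2.5) read
$$\begin{aligned}
(1+2s)T&=2tE+E^2-S^2+O(t^8),\\
S&=t^2+2tE-2(t+s)T+O(t^7),\\
U&=tE-\tfrac12t^4+(\tfrac23t^3-s)T+O(t^8).
\end{aligned}$$
The third equation gives $E=O(t^3)$, and then the first gives $T=O(t^4)$. The third and second now give $2tE=t^4+O(t^6)$ and $S=t^2+O(t^4)$. Returning to the first, we find $T=O(t^6)$. So $\theta'=O(t^2)$, as required.

Along the orbit given by Lemma 3, each blocked step decreases $f$ by $\frac12(1-r^2+o(1))t^2$ and leaves $\Delta=\frac12(r^2+o(1))t^2$. Since $r\le0.69<1/\sqrt2$, the test (3.2) holds. Since $\beta'>0$, the multiplier is negative by (2.2), and the step after the drop is full. The orbit is therefore a run, and its R-order is $\sqrt2$.

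(b) Consider points with $s=-\sqrt2\,t^2-3t^3+\zeta t^4$, with $\zeta$ bounded and $u,v=O(t^5)$. We have
$$Lq=sT+t(S-s)+\tfrac12(1+\sqrt2)(3t^2T-2t^3)+4t^3T-3t^4 .$$
For every working set, (2.5) gives $U,V=O(t^3)$ and
$$\begin{aligned}
(1+2s)T+2tS&=2ts+O\big(t^2(|U|+|V|)+t^6\big),\\
2tT+S&=t^2-t(U-V)+O(t^6).
\end{aligned}$$
Hence $T=O(t^3)$ and $S=t^2+O(t^4)$. It follows that
$$f=\tfrac12t^2+O(t^4),\qquad \Delta=\tfrac12t^2+O(t^4). \tag{3.3}$$

The terms of order $t^3$ and $t^4$ in $Lq$ cancel, so in fact $U,V=O(t^5)$. Substituting again gives
$$T=-2(1+\sqrt2)t^3+O(t^4),\qquad S=t^2+4(1+\sqrt2)t^4+O(t^5).$$
Therefore $Lq=-(1+\zeta)t^5+O(t^6)$. Also $L(t^5)=-4t^5+O(t^7)$. With both bounds free we obtain
$$U=(\zeta+O(t))\,t^5,\qquad V=(-2-\zeta+O(t))\,t^5 .$$
A step with $\alpha=1-r$, where $r$ is near $1/\sqrt2$, gives $t'=rt+O(t^3)$ and
$$\zeta't'^4=s'+\sqrt2\,t'^2+3t'^3=(1-r)t^2\big[1-\sqrt2\,r-3r(1+r)t+O(t^2)\big]. \tag{3.4}$$

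Let one bounded variable be zero and the other be $\sigma t^5$. Put $P=\zeta$ if $u=0$, and $P=-2-\zeta$ if $v=0$. To leading order the zero variable has target $Pt^5$, and the other has target $-(P+2)t^5$. Use the coordinates $\sigma$ and $\mu=(P+2)/\sigma$ on the rectangle
$$1\le\sigma\le2,\qquad |\mu-(1+\sqrt2)|\le\varepsilon .$$
Here $P\ge\sqrt2-1-\varepsilon>0$. The step with both bounds free is blocked by the positive variable, so the two variables exchange roles. We have
$$r=\frac{\mu}{1+\mu}+O(t),\qquad \sigma'=\frac{(1-r)(\mu\sigma-2)}{r^5}+O(t).$$

At $\mu=1+\sqrt2$ the leading terms are $r=1/\sqrt2$ and $\sigma'=4\sigma-8(\sqrt2-1)$. The latter lies in $(0,1)$ for $\sigma=1$ and exceeds $2$ for $\sigma=2$. So $\sigma$ is stretched if $\varepsilon$ and $t$ are small.

At the two ends of the $\mu$ interval, the bracket in (3.4) has opposite signs and is bounded away from zero. There $\zeta'$, and hence $\mu'$, tends to opposite infinities as $t\to0$. So $\mu$ is stretched too, and Lemma 3 applies to the two alternating maps.

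On the resulting orbit $\zeta'$ is bounded, so (3.4) forces
$$1-\sqrt2\,r=3r(1+r)t+O(t^2).$$
Thus $r\to1/\sqrt2$, and $1-2r^2\ge t$ for small $t$. By (3.3),
$$f(x_k)-f(x_{k+1})-\Delta(x_{k+1},W_{k+1})=\tfrac12t^2\big(1-2r^2+O(t^2)\big)>0 .$$
So (3.2) holds after every step. The bound just added has a negative multiplier, because $P>0$, and it is dropped. The orbit is therefore a run. Finally, $e_k=t_k(1+o(1))$ gives the stated limit. ∎

Linear convergence under Fletcher's rule can also be stable under perturbation of the starting point.

**Theorem 6.** For every $\rho\in(0,1/\sqrt2)$ there is a polynomial of degree at most seven in four variables, with two bounds, for which Fletcher's rule gives $e_k^{1/k}\to\rho$ from a nonempty open set of starting points. These runs satisfy Assumptions 1–4.

*Proof.* Let
$$f=\tfrac12(t^2+s^2+u^2+v^2)+t^2s+uq_1+vq_2,\qquad u,v\ge0,$$
where $q_1$ and $q_2$ are linear combinations of $t^{6-2j}s^j$, $0\le j\le3$. For $u,v=O(t^6)$, equations (2.5) give $T=O(t^3)$, $S=t^2+O(t^4)$ and
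$$L(t^{6-2j}s^j)=\big(j\theta^{j-1}-(5-j)\theta^j+O(t)\big)t^6 .$$
The leading polynomials have degrees $0,1,2,3$. So, with both bounds free, we can arrange that
$$U=(\pi_1(\theta)+O(t))\,t^6,\qquad V=(\pi_2(\theta)+O(t))\,t^6$$
for any polynomials $\pi_1,\pi_2$ of degree at most three.

Choose $r_1\ne r_2$ in $(0,1/\sqrt2)$, close to $\rho$, with $r_1r_2=\rho^2$. The linear equations $\theta_2=h(\theta_1,r_1)$ and $\theta_1=h(\theta_2,r_2)$ have a unique solution, since $r_1r_2\ne1$. The only fixed point of $h(\cdot,r)$ is $-1/r$, so $\theta_1\ne\theta_2$. Also $\partial_rh(-1/\rho,\rho)=(\rho-1)/\rho^3\ne0$, so by continuity $\partial_rh(\theta_1,r_1)\ne0$.

In phase 1 let $u=0$, $v=\sigma t^6$ and $(P_1,M_1)=(\pi_1,-\pi_2)$. In phase 2 let $v=0$, $u=\sigma t^6$ and $(P_2,M_2)=(\pi_2,-\pi_1)$. By Hermite interpolation we may prescribe the values and first derivatives of $P_i$ and $M_i$ at $\theta_i$ independently.

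Where $P_i,M_i>0$, the step in phase $i$ is blocked and leads to the other phase. Up to $O(t)$ it acts by
$$\Psi_i(\theta,\sigma)=\Big(h(\theta,r),\ \frac{(1-r)P_i(\theta)}{r^6}\Big),\qquad r=\frac{M_i(\theta)}{M_i(\theta)+\sigma}.$$
Set $M_i(\theta_i)=r_i/(1-r_i)$ and $P_i(\theta_i)=r_i^6/(1-r_i)$. Then $(\theta_1,1)$ and $(\theta_2,1)$ form a cycle, with $r=r_i$ in phase $i$.

We choose the derivatives to make this cycle attracting. Since $\partial_rh\ne0$, we can choose $M_1'(\theta_1)$ and then $P_1'(\theta_1)$ so that the first column of $D\Psi_1$ vanishes. The upper right entry of $D\Psi_1$ is $\partial_rh\,\partial_\sigma r\ne0$.

Varying $P_2'(\theta_2)$ changes only the lower left entry of $D\Psi_2$, and can give it any value. We choose it so that the lower right entry of $D\Psi_2D\Psi_1$ vanishes. This product is then nilpotent. Hence, in a suitable norm, $\Psi_2\circ\Psi_1$ contracts a small ball about $(\theta_1,1)$ by a factor $\frac12$.

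The true two-step map differs from this one by $O(t)$, and $t$ decreases geometrically. For small initial $t$ the ball is therefore invariant, and the scaled iterates converge to the cycle. If the ball is small, every $r$ stays below a constant less than $1/\sqrt2$, so (3.2) holds as in Theorem 5(a). Since $P_i>0$, each bound is dropped as soon as it has been added. Thus $e_{k+2}/e_k\to\rho^2$.

Finally, a start with $u/t^6$ small and positive, and with $(\theta,\sigma)$ near $(\theta_1,1)$, enters the ball after two steps. These starting points form an open set. ∎

In summary, the two safeguards differ sharply at a degenerate minimizer. Asymptotically, the full step condition at most doubles the number of Newton iterations needed for a given accuracy, and a cubic shows that the doubling occurs. Fletcher's rule can require about $6.6$ iterations for each further decimal digit. Adding the test (3.1) restores quadratic convergence in both cases, by the argument given for it above. We have not determined whether polynomials can attain the four extreme values themselves on open sets of starting points.
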